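\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Sharp Decision Alignment for\\ Generative Distributionally Robust Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative distributionally robust optimization (GDRO) confines an adversarial generator to a debiased Sinkhorn ball around a nominal sampler. Zhang, Li and Jin bounded the resulting change in any Lipschitz loss by a modulus of the radius, and showed by compactness that this modulus tends to zero. We determine the modulus up to universal constants, simultaneously in the radius $\rho$, the regularization $\eps$, the output bound $R$ and the outcome dimension $m$. Unbounded outputs are included. We also find its exact asymptotics as $\rho\downarrow0$. They are $2\kappa_mR\log\log(1/\rho)/\log(1/\rho)$ for bounded outputs and $\kappa_m\sqrt{\eps/\log(1/\rho)}$ for unbounded outputs, where $\kappa_m$ is the $m$-dimensional Favard constant and $\kappa_1=\pi/2$. Finally, we show that a residual is unavoidable in the convergence guarantee for primal--dual GDRO, and that for large batches its worst-case order is the same modulus.
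\end{abstract}

\section{Introduction}

Decisions are often optimized against scenarios drawn from a pretrained generator. To protect them from errors in that generator, \citet{zhang} introduced generative distributionally robust optimization (GDRO). An adversary selects a second generator whose output law lies within debiased Sinkhorn divergence $\rho$ of the nominal law. This constraint can be evaluated from samples. Its value to a decision maker depends on how far an expected loss can move inside the Sinkhorn ball.

The decision-alignment theorem of \citet[Theorem~3.2]{zhang} bounds this movement, for $L_f$-Lipschitz losses, by $L_f\,\omega_{\eps,R}(\rho)$. Here $\omega_{\eps,R}(\rho)$ is the largest $W_1$ distance between two laws on a ball of radius $R$ whose Sinkhorn divergence is at most $\rho$. They prove that $\omega_{\eps,R}(\rho)\to0$ as $\rho\downarrow0$. The proof is by compactness, so it gives neither a rate nor the dependence on $\eps$, $R$ or the dimension. Their convergence theorem also contains a residual $2L_f\sqrt{\rho+\eps\log M}$, where $M$ is the batch size. They leave undecided whether a residual belongs to the algorithm or only to its analysis.

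\paragraph{The alignment modulus.}
For outcomes in $\R^m$ we prove that
\begin{equation}\label{eq:intro}
\omega_{\eps,R}(\rho)\asymp
\min\Bigl\{R,\ \sqrt\rho+\frac{mR}{\ell}\log\Bigl(1+\frac{\sqrt{\eps\ell}}{R}\Bigr)\Bigr\},
\qquad \ell=m+\log\Bigl(1+\frac\eps\rho\Bigr).
\end{equation}
The implied constants are universal, and the four parameters are unrestricted. Table~\ref{tab:regimes} lists the regimes contained in this formula.

\begin{table}[h]
\centering
\caption{Order of the modulus when $m\eps\le R^2$, with $\lambda=\log(\eps/\rho)$.}
\label{tab:regimes}
\begin{tabular}{ll}
\toprule
Radius & $\omega_{\eps,R}(\rho)$, up to universal constants\\
\midrule
$\rho\ge m\eps$ & $\min\{R,\sqrt\rho\}$\\
$\eps e^{-m}\le\rho\le m\eps$ & $\sqrt{m\eps}$\\
$\eps e^{-R^2/\eps}\le\rho\le\eps e^{-m}$ & $m\sqrt{\eps/\lambda}$\\
$\rho\le\eps e^{-R^2/\eps}$ & $(mR/\lambda)\log(1+\eps\lambda/R^2)$\\
\bottomrule
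\end{tabular}
\end{table}

\paragraph{Relation to prior work.}
\citet{feydy} proved that the Sinkhorn divergence metrizes weak convergence. Bounds on its bias relative to $W_2^2$ are of order $m\eps\log(R^2/\eps)$ for small $\eps$ \citep{genevay}, and are smaller for smooth densities \citep{chizat}. They leave an error that does not vanish with $\rho$. Our starting point is the reweighting of each law by its self-transport potential, due to \citet{feydy}. The divergence dominates a squared Gaussian kernel distance between the reweighted measures \citep[Proposition~16]{sejourne}, and \citet{lavenant} develop this embedding further. The weights depend on the laws and can be exponentially large in $R^2/\eps$. The main task in our upper bound is to remove them without paying that factor. Comparisons between kernel norms and Wasserstein distances \citep{vayer} do not address this step.

The logarithmic orders have analogues in Gaussian deconvolution, where the observed law is linear in the unknown one. From that literature we borrow Fourier truncation \citep{nguyen,dedecker} and moment matching \citep{kong,wu}. The approximation theory we use is also known. The order $m/n$ in the multivariate Jackson theorem goes back to \citet{newman}. Limit relations between polynomial and band-limited approximation go back to Bernstein; see \citet{ganzburg}, and \citet{gorbachev} for Lipschitz functions on the sphere.

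\paragraph{Contributions.}
\begin{itemize}
\item We prove \eqref{eq:intro}, including the case $R=\infty$, where finite second moments replace bounded outputs (Theorem~\ref{thm:main}).
\item We identify the leading constant as $\rho\downarrow0$ in every dimension, for bounded and for unbounded outputs (Theorem~\ref{thm:exact}).
\item We bound the residual of primal--dual GDRO by a multiple of the modulus, independently of the batch size, and give instances on which an error of this order persists (Theorem~\ref{thm:joint}).
\end{itemize}

\section{GDRO and Its Alignment Modulus}

\subsection{Population Formulation}

Outcomes lie in $\R^m$, with Euclidean norm $|\cdot|$ and closed centered balls $\BB_R$. Let $\PP_R$ denote the probability laws on $\BB_R$, and $\PP_\infty$ the laws with finite second moment. For $\eps>0$ set
\begin{align*}
\OT_\eps(P,Q)&=\inf_{\pi\in\Pi(P,Q)}\Bigl\{\int|y-y'|^2\dd\pi+\eps\operatorname{KL}(\pi\,\|\,P\otimes Q)\Bigr\},\\
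S_\eps(P,Q)&=\OT_\eps(P,Q)-\tfrac12\OT_\eps(P,P)-\tfrac12\OT_\eps(Q,Q),
\end{align*}
where $\Pi(P,Q)$ is the set of couplings. At a fixed context $x$, the nominal generator has law $P_0^x$ and the adversarial generators have laws $Q_\psi^x$, $\psi\in\Psi$. GDRO minimizes over decisions $w\in\mathcal W$ the largest value of $\mathbb E_{Q_\psi^x}f(w,Y)$ subject to $S_\eps(Q_\psi^x,P_0^x)\le\rho$. For $R\in(0,\infty]$, the alignment modulus is
\[
\omega_{\eps,R}(r)=\sup\{W_1(P,Q):P,Q\in\PP_R,\ S_\eps(P,Q)\le r\}.
\]

\subsection{Empirical Problem and Primal--Dual Optimization}\label{sec:alg}

Fix the sample batches. They give a nominal law $\widehat P_{\rm nom}$ and adversarial laws $\widehat P_\psi$, each an average of $M$ Dirac masses. Write
\[
F(w,\psi)=\int f(w,\cdot)\dd\widehat P_\psi,\qquad
s(\psi)=S_\eps(\widehat P_\psi,\widehat P_{\rm nom}),\qquad
\phi(w)=\max_{s(\psi)\le\rho}F(w,\psi),
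\]
and $\phi^*=\min_{\mathcal W}\phi$. As in \citet{zhang}, the feasible set is nonempty and all optima are attained. We consider their algorithm with the exact inner oracle used in their analysis. At outer step $t$ it resets the multiplier to $\mu_1=\mu^{(1)}>0$ and, for $k=1,\dots,K$, takes
\[
\psi_k\in\arg\max_{\psi\in\Psi}\{F(w^{(t)},\psi)-\mu_ks(\psi)\},\qquad
\mu_{k+1}=[\mu_k+\eta_\mu(s(\psi_k)-\rho)]_+ .
\]
It then averages subgradients $\hat g_k\in\partial_wF(w^{(t)},\psi_k)$ into $\hat g^{(t)}$, and lets $w^{(t+1)}$ be the projection of $w^{(t)}-\eta_w\hat g^{(t)}$ onto $\mathcal W$. The output is $\bar w=T^{-1}\sum_{t=1}^Tw^{(t)}$.

\section{Theoretical Analysis}

We give two lemmas on the Sinkhorn divergence, followed by the three theorems. Complete proofs are in Appendix~\ref{app}.

\subsection{Setup}

\paragraph{Standing assumptions.}
We take $\eps,\rho>0$. The assumptions are those of \citet{zhang}, except that (A3) allows $R=\infty$.
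\begin{itemize}
\item[(A1)] For each $w$, the map $f(w,\cdot)$ is $L_f$-Lipschitz.
\item[(A2)] $\mathcal W$ is a compact convex subset of a Euclidean space, of diameter $D_{\mathcal W}$.
\item[(A3)] All nominal and adversarial laws belong to $\PP_R$, where $R\in(0,\infty]$.
\end{itemize}

\paragraph{Notation.}
For $r>0$ put
\begin{equation}\label{eq:Omega}
\ell=m+\log\Bigl(1+\frac\eps r\Bigr),\qquad
\Theta=\frac{mR}{\ell}\log\Bigl(1+\frac{\sqrt{\eps\ell}}R\Bigr),\qquad
\Omega_{\eps,R}(r)=\min\{R,\sqrt r+\Theta\},
\end{equation}
with $\Theta=m\sqrt{\eps/\ell}$ when $R=\infty$. Dividing outcomes by $\sqrt\eps$ gives
$\omega_{\eps,R}(r)=\sqrt\eps\,\omega_{1,R/\sqrt\eps}(r/\eps)$, and $\Omega$ scales in the same way. We may therefore work with $\eps=1$, and we write $S=S_1$.

Let $\HH_\Lambda$ be the space of bounded continuous real functions on $\R^m$ whose Fourier transform is supported in $\BB_\Lambda$. Define
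\[
E_n=\sup_h\ \min_{\deg p\le n}\ \max_{\BB_1}|h-p|,\qquad
\kappa_m=\sup_h\ \inf_{g\in\HH_1}\|h-g\|_\infty,
\]
where $h$ ranges over bounded $1$-Lipschitz functions on $\R^m$ and $p$ over real polynomials. We call $\kappa_m$ the Favard constant. The Favard--Akhiezer--Krein theorem states that $\kappa_1=\pi/2$ \citep{timan}. By scaling, the corresponding errors on $\BB_R$ and for $\HH_\Lambda$ are $RE_n$ and $\kappa_m/\Lambda$.

Finally, let $\Gamma_\theta(z)=e^{-\theta z\cdot z}$ and $\Gamma=\Gamma_1$. For finite signed measures set
$\langle\sigma,\sigma'\rangle=\iint\Gamma(y-y')\dd\sigma(y)\dd\sigma'(y')$ and $\|\sigma\|_\Gamma^2=\langle\sigma,\sigma\rangle$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\subsection{Sinkhorn Bounds and Decision Alignment}

The first lemma converts a Sinkhorn certificate into a Wasserstein bound in three ways. The first two do not involve the size of the supports.

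\begin{lemma}[Transfer bounds]\label{lem:upper}
Let $P,Q$ be compactly supported laws with $S(P,Q)\le r$, where $r>0$.
\begin{itemize}
\item[(i)] $W_1(P,Q)\le\sqrt{2r+m}$.
\item[(ii)] If $r\le1$, then $W_1(P,Q)\le8m/\Lambda+C2^me^{\Lambda^2}\sqrt r$ for every $\Lambda>0$.
\item[(iii)] If $P,Q\in\PP_R$ with $R<\infty$, then for every integer $n\ge1$,
\[
W_1(P,Q)\le2RE_n+6R\,2^me^{R^2/2}(2+8n/R^2)^{n/2}\sqrt r .
\]
\end{itemize}
\end{lemma}

The second lemma produces pairs with very small divergence. It prescribes the two factors of the optimal entropic coupling and takes $P,Q$ to be the marginals. Moments are matched between the factors, rather than between $P$ and $Q$.

\begin{lemma}[Sinkhorn-close pairs]\label{lem:lower}
\leavevmode
\begin{itemize}
\item[(i)] Let $\alpha,\beta$ be nonzero finite positive measures with compact support. Let $P,Q$ be the marginals of $\Gamma(y-y')\dd\alpha(y)\dd\beta(y')/\langle\alpha,\beta\rangle$. Then
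$S(P,Q)\le\|\alpha-\beta\|_\Gamma^2/(2\langle\alpha,\beta\rangle)$.
\item[(ii)] Let $\nu_+,\nu_-$ be nonzero finite positive measures on $\BB_{R_0}$ whose moments of degrees $0,\dots,n$ agree, where $n\ge\max\{1,4R_0^2\}$. Let $P,Q$ be the marginals of the probability measure proportional to $e^{2y\cdot y'}\dd\nu_+(y)\dd\nu_-(y')$. Then $S(P,Q)\le2(2eR_0^2/n)^n$.
\end{itemize}
\end{lemma}

\begin{theorem}[Sharp population decision alignment]\label{thm:main}
There is a universal constant $C_0$ such that, for all $m\ge1$, $\eps>0$, $R\in(0,\infty]$ and $r>0$,
\[
\tfrac1{106}\,\Omega_{\eps,R}(r)\ \le\ \omega_{\eps,R}(r)\ \le\ C_0\,\Omega_{\eps,R}(r).
\]
The lower bound is witnessed by finitely supported $P,Q\in\PP_{R/2}$ with $S_\eps(P,Q)\le r$ whose supports are at distance at least $\Omega_{\eps,R}(r)/106$.

Consequently, under \textup{(A1)} and \textup{(A3)}, if $S_\eps(Q_\psi^x,P_0^x)\le\rho$, then
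\[
\bigl|\mathbb E_{Q_\psi^x}f(w,Y)-\mathbb E_{P_0^x}f(w,Y)\bigr|\le C_0L_f\,\Omega_{\eps,R}(\rho)
\qquad\text{for all }w\in\mathcal W .
\]
For every choice of the parameters, this bound is attained up to a universal factor.
\end{theorem}

\begin{proof}[Proof sketch]
For $\eps=1$, the three parts of Lemma~\ref{lem:upper} cover the ranges $\ell\lesssim m$, $m\lesssim\ell\lesssim R^2$ and $\ell\gtrsim R^2$. For the lower bound, a separated set with more points than the dimension of the polynomials of degree $n$ carries two disjointly supported measures with equal moments. Lemma~\ref{lem:lower} reweights them without moving their supports. See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Significance]
Suppose $m\eps\le R^2$. The Sinkhorn ball gives the same order of protection as a $W_2$ ball of radius $\sqrt\rho$ as long as $\rho\ge m\eps$. Shrinking the radius further, from $m\eps$ down to $\eps e^{-m}$, improves the worst case by only a constant factor. Thus, in high dimension, a guarantee much below $L_f\sqrt{m\eps}$ requires either a smaller $\eps$ or an exponentially small radius.
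\end{remark}

\subsection{Exact Constants at Small Radius}

\begin{theorem}[Exact asymptotics]\label{thm:exact}
Fix $m$, $\eps$ and $R<\infty$. As $r\downarrow0$,
\[
\omega_{\eps,R}(r)=(2\kappa_m+o(1))\,R\,\frac{\log\log(1/r)}{\log(1/r)},\qquad
\omega_{\eps,\infty}(r)=(\kappa_m+o(1))\sqrt{\frac{\eps}{\log(1/r)}} .
\]
Moreover $m/12\le\kappa_m\le4m$. For $m=1$ the two leading constants are $\pi$ and $\pi/2$.
\end{theorem}

In particular, no bound of the form $\omega_{\eps,R}(r)=O(r^a)$ with $a>0$ holds. For bounded outputs, the leading term does not depend on $\eps$. The proof is in Appendix~\ref{app:exact}.

\subsection{Joint Convergence}

Let $R<\infty$ and $B=\max\{\rho,4R^2\}$. We add the convexity and dual regularity conditions of \citet{zhang}.
\begin{itemize}
\item[(A4)] Each $f(\cdot,y)$ is convex, and $\|\hat g_k\|\le G_w$. For some $\overline\mu^*<\infty$ and every $w$, the function $\mu\mapsto\sup_\psi\{F(w,\psi)+\mu(\rho-s(\psi))\}$ attains its minimum over $[0,\infty)$ in $[0,\overline\mu^*]$.
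\end{itemize}
We use their step sizes $\eta_\mu=\mu^{(1)}/(B\sqrt K)$ and $\eta_w=D_{\mathcal W}/(G_w\sqrt T)$. Under (A1)--(A4), their Theorem~3.5 and Lemma~3.6 state that at every outer step
\begin{equation}\label{eq:inner}
\phi(w^{(t)})\le\frac1K\sum_{k=1}^KF(w^{(t)},\psi_k)+\frac{B\mu^{(1)}}{\sqrt K},\qquad
\frac1K\sum_{k=1}^Ks(\psi_k)\le\rho+\frac{C_\star}{\sqrt K}.
\end{equation}
Here $C_\star=\frac{B}{\mu_C-\overline\mu^*}\bigl(\frac{\mu^{(1)}}2+\frac{(\mu_C-\mu^{(1)})^2}{2\mu^{(1)}}\bigr)$ for any fixed $\mu_C>\overline\mu^*$.

\begin{theorem}[The residual of primal--dual GDRO]\label{thm:joint}
\leavevmode
\begin{itemize}
\item[(i)] Under \textup{(A1)--(A4)}, for every batch size $M$,
\[
\phi(\bar w)-\phi^*\le\frac{D_{\mathcal W}G_w}{\sqrt T}+\frac{B\mu^{(1)}}{\sqrt K}
+C_0L_f\,\Omega_{\eps,R}(\rho)\Bigl(3+\frac{C_\star}{\rho\sqrt K}\Bigr).
\]
\item[(ii)] Fix any $m$, $\eps$, $R$, $L_f$, $\mu^{(1)}$ and $\rho\in(0,R^2)$. For every sufficiently large $M$, there is a fixed-batch instance satisfying \textup{(A1)--(A4)} on which
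\[
\lim_{T,K\to\infty}\bigl(\phi(\bar w)-\phi^*\bigr)\ge\tfrac1{424}L_f\,\Omega_{\eps,R}(\rho).
\]
\end{itemize}
\end{theorem}

\begin{remark}[Interpretation]
The residual $2L_f\sqrt{\rho+\eps\log M}$ of \citet[Theorem~3.7]{zhang} grows with $M$ and, for $M\ge2$, stays bounded away from zero as $\rho\downarrow0$. The residual in (i) is independent of $M$ and vanishes with $\rho$. Part (ii) shows that a Lagrangian duality gap can force an error of this order, even with an exact inner oracle. Both upper bounds are valid, and the earlier one can be smaller for small batches.
\end{remark}

\section{Conclusion}

The function $\Omega_{\eps,R}(\rho)$ gives the worst-case order of both the loss degradation in GDRO and, for large batches, the limiting error of its primal--dual algorithm. These are worst cases over generator families and losses, so a particular family may do better. We have not optimized the universal constants, found a closed form for $\kappa_m$ when $m\ge2$, or determined the modulus for a fixed small batch size.

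\appendix
\section{Proofs}\label{app}

We take $\eps=1$ throughout, drop it from the notation, and write $\Omega(r)=\Omega_{1,R}(r)$. The Fourier transform is $\hat\sigma(\xi)=\int e^{-i\xi\cdot y}\dd\sigma(y)$. Complex points are written $z=y+iv$, and $z\cdot z=\sum_jz_j^2$.

\subsection{Preliminaries}\label{app:prelim}

\paragraph{Shape of $\Omega$.}
As $r$ increases, $\ell$ decreases and $r\ell$ increases. Also, $\Theta$ is decreasing in $\ell$, while $\ell\Theta$ is increasing in $\ell$. Hence $\Theta$ increases with $r$, and $\Theta/r=\ell\Theta/(r\ell)$ decreases. It follows that
\begin{equation}\label{eq:shape}
\Omega(r)\text{ is nondecreasing and }\Omega(r)/r\text{ is nonincreasing.}
\end{equation}

\paragraph{Reduction to compact supports.}
Given a coupling of $P$ and $Q$, pass its first coordinate through a $W_2$-optimal kernel from $P$ to $P'$, as in \citet{eckstein}. The KL term does not increase, by data processing. The root mean square displacement increases by at most $W_2(P,P')$. So $\sqrt{\OT}$ is $1$-Lipschitz for $W_2$ in each argument, and $S$ is $W_2$-continuous on $\PP_\infty\times\PP_\infty$. In particular, every pair in $\PP_\infty$ with $S\le r$ is a $W_2$ limit of compactly supported pairs with $S\le2r$.

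\paragraph{Entropic duality.}
Let $P,Q$ be compactly supported and let $a,b$ be continuous. The Gibbs variational inequality gives
\begin{equation}\label{eq:dual}
\OT(P,Q)\ge\int a\dd P+\int b\dd Q-\log\iint e^{a(y)+b(y')}\Gamma(y-y')\dd P(y)\dd Q(y').
\end{equation}
Equality holds if the measure in the double integral is a coupling of $P$ and $Q$. By \citet[Proposition~1 and Section~3.1]{feydy}, there is a continuous self-transport potential $a_P$, which after extension to $\R^m$ satisfies
\begin{equation}\label{eq:self}
e^{a_P(y)}\int\Gamma(y-y')e^{a_P(y')}\dd P(y')=1\qquad\text{for all }y .
\end{equation}
Thus $\OT(P,P)=2\int a_P\dd P$, and $\alpha=e^{a_P}P$ satisfies $P=(\Gamma*\alpha)\alpha$ and $\|\alpha\|_\Gamma=1$.

\paragraph{Gaussian kernels.}
For $\theta>0$,
\begin{equation}\label{eq:fourier}
\iint\Gamma_\theta(y-y')\dd\sigma\dd\sigma'
=(4\pi\theta)^{-m/2}\int\hat\sigma\,\overline{\hat\sigma'}\,e^{-|\xi|^2/(4\theta)}\dd\xi .
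\end{equation}
For $\theta\le1$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:wide}
\iint\Gamma_\theta(y-y')\dd\sigma\dd\sigma'\le\theta^{-m/2}\|\sigma\|_\Gamma\|\sigma'\|_\Gamma .
\end{equation}
The next estimate rests on the complex description of the Gaussian kernel space; compare \citet{steinwart}.

\begin{lemma}\label{lem:entire}
Let $\alpha$ be a compactly supported positive measure with $\|\alpha\|_\Gamma=1$. Let $u$ be entire, with
$|u(y+iv)|\le Ne^{3|v|^2/2}(\Gamma_{1/2}*\alpha)(y)$.
Then $|\int u\dd\sigma|\le2^mN\|\sigma\|_\Gamma$ for every finite signed measure $\sigma$.
\end{lemma}

\begin{proof}
Since $\Gamma_{1/2}*\Gamma_{1/2}=\pi^{m/2}\Gamma_{1/4}$, inequality \eqref{eq:wide} gives
\begin{equation}\label{eq:L2}
\|\Gamma_{1/2}*\alpha\|_{L^2}^2\le(4\pi)^{m/2}.
\end{equation}
The function $u$ has Gaussian decay in $y$, locally uniformly in $v$. A contour shift and Plancherel's theorem give
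\begin{equation}\label{eq:shift}
\int|\hat u(\xi)|^2e^{-2v\cdot\xi}\dd\xi=(2\pi)^m\int|u(y+iv)|^2\dd y .
\end{equation}
Average over $v\sim\mathcal N(0,I/8)$, for which $\mathbb Ee^{-2v\cdot\xi}=e^{|\xi|^2/4}$ and $\mathbb Ee^{3|v|^2}=2^m$. This yields
$\int|\hat u|^2e^{|\xi|^2/4}\le N^2(4\pi)^{3m/2}$. Now apply Cauchy--Schwarz to $\int u\dd\sigma=(2\pi)^{-m}\int\hat u\,\overline{\hat\sigma}$, and use \eqref{eq:fourier} with $\theta=1$.
\end{proof}

\paragraph{Approximation theory.}
We use three classical facts.
\begin{itemize}
\item[(F1)] (Paley--Wiener--Schwartz and Bernstein.) Each $g\in\HH_\Lambda$ extends to an entire function with $|g(y+iv)|\le\|g\|_\infty e^{\Lambda|v|}$. Its derivatives in unit directions lie in $\HH_\Lambda$ and are bounded by $\Lambda\|g\|_\infty$. Conversely, an entire function that is real on $\R^m$ and bounded by a multiple of $e^{\Lambda|v|}$ lies in $\HH_\Lambda$.
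\item[(F2)] \citep{lundin,klimek} If $\deg p\le n$ and $|p|\le1$ on $\BB_1$, then $|p(z)|\le(\zeta+\sqrt{\zeta^2-1})^{n/2}$ on $\mathbb C^m$, where $\zeta=|z|^2+|z\cdot z-1|$.
\item[(F3)] (Jackson; see \citealp{timan}.) A $C^4$ function on a cube is uniformly within $O(j^{-4})$ of a polynomial of total degree at most $j$. The constant depends only on the cube and on a bound for the $C^4$ norm.
\end{itemize}
The following lemma is of the classical type discussed in the introduction. We prove it in the form we need.

\begin{lemma}\label{lem:approx}
\textup{(a)} For every bounded $1$-Lipschitz $h$ and every $\Lambda>0$, there is a $1$-Lipschitz $h_\Lambda\in\HH_\Lambda$ with $\|h-h_\Lambda\|_\infty\le4m/\Lambda$. In particular $\kappa_m\le4m$.
\textup{(b)} $E_n\le12m/n$ for $n\ge1$.
\textup{(c)} For fixed $m$, $nE_n\to\kappa_m$.
\end{lemma}

\begin{proof}
(a) Let $\varphi(\xi)=(\frac12-|\xi|)_+$ and $J=|\hat\varphi|^2/\|\hat\varphi\|_2^2$. Then $J$ is a probability density whose Fourier transform is supported in $\BB_1$, and
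\[
\int|y|^2J=\|\nabla\varphi\|_2^2/\|\varphi\|_2^2=2(m+1)(m+2)\le16m^2 .
\]
Take $h_\Lambda=h*\Lambda^mJ(\Lambda\,\cdot)$.

(b) Let $\Lambda=n/e$. By (F1), the directional derivatives of $h_\Lambda$ of order $n+1$ are bounded by $\Lambda^n$. Its Taylor polynomial of degree $n$ at $0$ therefore has error at most $\Lambda^n/(n+1)!\le1/n$ on $\BB_1$. Hence $E_n\le(4em+1)/n\le12m/n$.

(c) Fix a bounded $1$-Lipschitz $h$. Choose $p_n$ of degree at most $n$ with $|h-p_n|\le nE_n$ on $\BB_n$. Apply (F2) to $p_n(n\,\cdot)$ at the point $z/n$, where $\zeta=1+2|v|^2/n^2+O(n^{-4})$. This gives
$|p_n(z)|\le(\|h\|_\infty+12m)e^{|v|+o(1)}$ locally uniformly. Take a subsequence realizing $\liminf nE_n$. By Montel's theorem and (F1), a further subsequence converges to some $g\in\HH_1$, and $\|h-g\|_\infty\le\liminf nE_n$. Thus $\kappa_m\le\liminf nE_n$.

For the reverse inequality it suffices to treat $1$-Lipschitz $h$ with $\|h\|_\infty\le1$, since we may subtract $h(0)$ and truncate. The estimates below are uniform over such $h$. Fix $\eta\in(0,1)$, put $\Lambda=n/(1+\eta)^2$, and choose $g\in\HH_\Lambda$ with $\|h-g\|_\infty\le(\kappa_m+\eta)/\Lambda$. Fix $\chi\in C_c^\infty$ equal to $1$ on $\BB_1$. Then $\widehat{\chi g}=O(1)$, and for every $j$,
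\[
|\widehat{\chi g}(\xi)|=O(s^{-j})\qquad\text{when }s=|\xi|-\Lambda\ge1 .
\]
To see this, let $\hat\vartheta$ be smooth, supported in $\BB_{1/2}$ and equal to $1$ near $0$, and put $\vartheta_s=s^m\vartheta(s\,\cdot)$. Replacing $\chi$ by $\chi-\chi*\vartheta_s$ leaves $\widehat{\chi g}(\xi)$ unchanged, and $\|\chi-\chi*\vartheta_s\|_1=O(s^{-j})$.

By Fourier inversion, on $\BB_1$ the function $g$ is within $O(n^{-2})$ of a superposition of waves $e^{i\xi\cdot y}$ with $|\xi|\le n/(1+\eta)$ and total weight $O(n^m)$. Fix $b>0$ with $\sinh b<(1+\eta)b$. The function $t\mapsto e^{i|\xi|t}$ is bounded by $e^{|\xi|\sinh b}$ on the Bernstein ellipse of parameter $e^b$, so its $j$th Chebyshev coefficient is at most $2e^{|\xi|\sinh b-jb}$ in modulus. Truncating each wave at degree $n$ thus causes an error exponentially small in $n$. Taking real parts, $\limsup nE_n\le(1+\eta)^2(\kappa_m+\eta)$. Let $\eta\downarrow0$.
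\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
Put $\alpha=e^{a_P}P$ and $\beta=e^{a_Q}Q$, so that $\|\alpha\|_\Gamma=\|\beta\|_\Gamma=1$. Apply \eqref{eq:dual} with the potentials $a_P+a$ and $a_Q+b$. For all continuous $a,b$ this gives
\begin{equation}\label{eq:key}
\int a\dd P+\int b\dd Q\le r+\log\iint e^{a(y)+b(y')}\Gamma(y-y')\dd\alpha(y)\dd\beta(y').
\end{equation}
The choice $a=b=0$ gives $\langle\alpha,\beta\rangle\ge e^{-r}$, and hence the known kernel bound
\begin{equation}\label{eq:kernel}
\|\alpha-\beta\|_\Gamma^2\le2r .
\end{equation}

\textbf{Part (i).} If $a(y)+b(y')\le\frac12|y-y'|^2$, the double integral in \eqref{eq:key} is at most $2^{m/2}$ by \eqref{eq:wide}. Kantorovich duality gives $\frac12W_2^2\le r+\frac m2\log2$. Finally, $W_1\le W_2$.

\textbf{Part (ii).} Let $g\in\HH_\Lambda$ be $1$-Lipschitz, and define the entire function
\[
u(z)=\int\bigl(g(y')-g(z)\bigr)\Gamma(z-y')\dd\alpha(y').
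\]
By antisymmetry, $\int u\dd\alpha=0$. Use \eqref{eq:key} with $a=-b=\sqrt r\,g$. With $D=|y-y'|$, the exponent $s=\sqrt r(g(y)-g(y'))$ satisfies $|s|\le\sqrt rD\le D$. Therefore
\[
e^s\le1+s+\tfrac r2D^2e^D\le1+s+Cre^{D^2/2}.
\]
Combining this with $\log X\le X-1$, with $\langle\alpha,\beta\rangle\le1$ and with \eqref{eq:wide}, and dividing by $\sqrt r$, we get
\begin{equation}\label{eq:comm}
\int g\dd(P-Q)\le C2^{m/2}\sqrt r+\int u\dd(\beta-\alpha).
\end{equation}
Applying (F1) to the derivative of $g$ in the direction of $v$ gives $|g(y+iv)-g(y)|\le|v|e^{\Lambda|v|}$. Since $|\Gamma(y+iv)|=e^{|v|^2}\Gamma(y)$ and $De^{-D^2/2}\le1$, it follows that
\begin{equation}\label{eq:growth}
|u(y+iv)|\le e^{|v|^2+(\Lambda+1)|v|}\,(\Gamma_{1/2}*\alpha)(y).
\end{equation}
Now $(\Lambda+1)|v|\le\Lambda^2+1+|v|^2/2$, so Lemma~\ref{lem:entire} applies with $N=e^{\Lambda^2+1}$. By \eqref{eq:kernel} and \eqref{eq:comm},
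$\int g\dd(P-Q)\le C2^me^{\Lambda^2}\sqrt r$. Take $g=h_\Lambda$ from Lemma~\ref{lem:approx}(a). Replacing $g$ by $h$ costs at most $8m/\Lambda$, and the supremum over bounded $1$-Lipschitz $h$ gives (ii).

\textbf{Part (iii).} Let $\deg p\le n$ and $|p|\le1$ on $\BB_R$. From $P=(\Gamma*\alpha)\alpha$ and $Q=(\Gamma*\beta)\beta$,
\[
\int p\dd(P-Q)=\langle p\alpha,\alpha-\beta\rangle+\int p\,(\Gamma*\beta)\dd(\alpha-\beta).
\]
Positivity of $\Gamma$ and $\alpha$ gives $\|p\alpha\|_\Gamma\le1$, so the first term is at most $\sqrt{2r}$. Put $N_n=(2+8n/R^2)^{n/2}$. By (F2),
\[
|p(z)|\le(2+4|z|^2/R^2)^{n/2}\le N_n\bigl(1+|z|^2/(2n)\bigr)^{n/2}\le N_ne^{|z|^2/4}.
\]
For $y'\in\BB_R$ we have $|z|^2\le2R^2+2|y-y'|^2+|v|^2$. Hence
\[
|p(z)(\Gamma*\beta)(z)|\le N_ne^{R^2/2}e^{5|v|^2/4}(\Gamma_{1/2}*\beta)(y).
\]
Lemma~\ref{lem:entire} and \eqref{eq:kernel} now give $\int p\dd(P-Q)\le3\cdot2^mN_ne^{R^2/2}\sqrt r$. If $h$ is $1$-Lipschitz with $h(0)=0$, its best approximant of degree $n$ on $\BB_R$ has error at most $\min\{RE_n,R\}$, and so is bounded by $2R$ there. This proves (iii).
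\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
(i) Multiply $\alpha$ and $\beta$ by a common constant so that $\langle\alpha,\beta\rangle=1$. Put $a=-\log(\Gamma*\beta)$ and $b=-\log(\Gamma*\alpha)$. Then $e^aP=\alpha$ and $e^bQ=\beta$, so the equality case of \eqref{eq:dual} gives $\OT(P,Q)=\int a\dd P+\int b\dd Q$. Inequality \eqref{eq:dual} also gives $\OT(P,P)\ge2\int a\dd P-\log\|\alpha\|_\Gamma^2$, and likewise for $Q$. Therefore
\[
S(P,Q)\le\log(\|\alpha\|_\Gamma\|\beta\|_\Gamma)\le\tfrac12(\|\alpha\|_\Gamma^2+\|\beta\|_\Gamma^2)-1=\tfrac12\|\alpha-\beta\|_\Gamma^2 .
\]

(ii) Normalize $\nu_\pm$ to have mass one, and apply (i) to $\alpha=e^{|y|^2}\nu_+$ and $\beta=e^{|y|^2}\nu_-$. The means of $\nu_\pm$ agree, so Jensen's inequality gives $\langle\alpha,\beta\rangle=\iint e^{2y\cdot y'}\dd\nu_+\dd\nu_-\ge1$. With $\sigma=\nu_+-\nu_-$,
\[
\|\alpha-\beta\|_\Gamma^2=\sum_{j>n}\frac{2^j}{j!}\iint(y\cdot y')^j\dd\sigma\dd\sigma
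\le4\sum_{j>n}\frac{(2R_0^2)^j}{j!}\le4\frac{(2R_0^2)^n}{n!}\le4\Bigl(\frac{2eR_0^2}n\Bigr)^n .
\]
The middle inequality uses $n\ge4R_0^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $\tau=\sqrt\ell/R$ and $A=\log(1+\tau)$. Then $\Theta=(m/\sqrt\ell)(A/\tau)$, where $A/\tau$ is read as $1$ if $R=\infty$. For finite $R$ also $\Theta=mRA/\ell$.

\textbf{Upper bound.} By Appendix~\ref{app:prelim}, we may assume that $P,Q$ have compact supports; by \eqref{eq:shape} this costs at most a factor $2$. Since $W_1\le2R$, it suffices to prove $W_1\le C(\sqrt r+\Theta)$. If $\ell>8m$, then $1/r=e^{\ell-m}-1\ge e^{\ell-m}/2$. In that case $r\le1$ and
\begin{equation}\label{eq:small}
2^m\sqrt r\le\sqrt2\,e^{1.2m-\ell/2}\le\sqrt2\,e^{-\ell/3}.
\end{equation}

Suppose first that $\tau\le4$, so that $m/\sqrt\ell\le3\Theta$. If $\ell\le8m$, then $\sqrt m\le C\Theta$ and Lemma~\ref{lem:upper}(i) gives the claim. If $\ell>8m$, use Lemma~\ref{lem:upper}(ii) with $\Lambda=\sqrt\ell/2$. By \eqref{eq:small},
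\[
W_1\le16m/\sqrt\ell+Ce^{-\ell/12}\le C\Theta .
\]

Suppose next that $\tau>4$, so that $A>1$ and $R^2<\ell/16$. If $\ell\le16mA$, then $W_1\le2R\le32\Theta$. Otherwise \eqref{eq:small} holds, and $n=\lfloor\ell/(16A)\rfloor$ satisfies $n\ge\max\{1,\ell/(32A)\}$. Moreover $2+8n/R^2\le2+\tau^2\le e^{2A}$, so $(2+8n/R^2)^{n/2}\le e^{\ell/16}$. Lemmas~\ref{lem:upper}(iii) and~\ref{lem:approx}(b) give
\[
W_1\le24mR/n+CRe^{\ell/32+\ell/16-\ell/3}\le768\,\Theta+CR/\ell\le C\Theta .
\]

\textbf{Separated measures with equal moments.} Let $n\ge m$, $R_0>0$ and $d_0=mR_0/(6n)$. By volume comparison, a maximal $d_0$-separated subset of $\BB_{R_0}$ has at least $(6n/m)^m$ points. The polynomials of degree at most $n$ have dimension $\binom{n+m}m\le(2en/m)^m$, which is smaller. So some nonzero signed measure on this set annihilates them. Its normalized positive and negative parts $\nu_\pm$ are probability measures with equal moments up to degree $n$, and their supports are at distance at least $d_0$.

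For later use, take $R_0=1$ and integrate $\operatorname{dist}(\cdot,\operatorname{supp}\nu_-)$ against $\nu_+-\nu_-$. This gives $d_0\le2E_n$, that is,
\begin{equation}\label{eq:Enlower}
E_n\ge m/(12n)\qquad(n\ge m).
\end{equation}

\textbf{Lower bound.} Choose
\[
R_0=\tfrac12\min\{R,\sqrt\ell\},\qquad \tau'=\max\{1,\tau\},\qquad A'=\log(1+\tau'),\qquad n=\lceil\max\{m,3\ell/A'\}\rceil .
\]
Since $\ell/R_0^2=4\tau'^2$, we have $n/R_0^2\ge12\tau'^2/A'\ge6(1+\tau')$. Lemma~\ref{lem:lower}(ii) therefore gives laws $P,Q$ with the same supports as $\nu_+,\nu_-$ and with
\[
S(P,Q)\le2e^{-nA'}\le2e^{-3\ell}\le e^{-\ell}\le r .
\]
Their supports are at distance at least
\[
d_0\ge\frac{R_0}{12}\min\Bigl\{1,\frac{mA'}{3\ell}\Bigr\}.
\]
If $\tau\ge1$, the right side is at least $\min\{R,\Theta\}/72$. If $\tau<1$, it equals $m\log2/(72\sqrt\ell)$, which is at least $\Theta/104$.

A second admissible pair is $\delta_0,\delta_y$ with $|y|=\min\{\sqrt r,R/2\}$, because $S(\delta_0,\delta_y)=|y|^2$. Now
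\[
\Omega(r)\le\min\{R,\sqrt r\}+\min\{R,\Theta\}\le2|y|+104\,d_0 ,
\]
so one of the two pairs has supports at distance at least $\Omega(r)/106$.

\textbf{Losses.} The loss bound follows from Kantorovich--Rubinstein duality. For its sharpness, let the nominal and adversarial samplers have the laws $P$ and $Q$ just selected, and take $f(w,y)=L_f\operatorname{dist}(y,\operatorname{supp}P)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
The bounds on $\kappa_m$ follow from Lemma~\ref{lem:approx} and \eqref{eq:Enlower}. Put $\lambda=\log(1/r)$ and fix $\eta\in(0,1)$. In this proof, constants may depend on $m$, on $\eta$ and on $R$ when it is finite. They never depend on the laws or the test function. Each step ends by letting $r\downarrow0$ and then $\eta\downarrow0$.

\textbf{Bounded outputs, upper bound.} Use Lemma~\ref{lem:upper}(iii) with $n=\lfloor(1-\eta)\lambda/\log\lambda\rfloor$. The second term is $e^{-\eta\lambda/2+o(\lambda)}$. By Lemma~\ref{lem:approx}(c), $\omega_{1,R}(r)\le(2\kappa_mR+o(1))/n$.

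\textbf{Bounded outputs, lower bound.} Put $n=\lceil(1+\eta)\lambda/\log\lambda\rceil$ and $n'=n+\lceil\sqrt n\rceil$. The Hahn--Banach and Riesz theorems give a $1$-Lipschitz $h$ with $h(0)=0$, and laws $\nu_\pm\in\PP_R$ with equal moments up to degree $n'$, such that
\[
\int h\dd(\nu_+-\nu_-)\ge2(1-\eta)RE_{n'} .
\]
The reweighting in Lemma~\ref{lem:lower}(ii) would change this integral. We compensate for it in advance with a polynomial weight of low degree.

Let $q_0(y)=e^{a_{\nu_+}(y)-|y|^2}$. By \eqref{eq:self},
\[
q_0(y)\int e^{2y\cdot y'}q_0(y')\dd\nu_+(y')=1\qquad\text{for all }y.
\]
Integrating against $\nu_+$ shows that $\int q_0\dd\nu_+\in[e^{-R^2},e^{R^2}]$. The same identity then shows that, on $[-R,R]^m$, the function $q_0$ is bounded away from zero and has bounded $C^4$ norm, uniformly in $\nu_+$. By (F3), there is a polynomial $q$ of degree at most $\lceil\sqrt n\rceil$ with $q/q_0=1+O(n^{-2})$ on $\BB_R$.

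For large $n$, the measures $q\nu_\pm$ are positive and have equal moments up to degree $n$. Let $P,Q$ be the laws that Lemma~\ref{lem:lower}(ii) associates with them. Then $S(P,Q)\le e^{-(1+\eta+o(1))\lambda}\le r$. Up to a common normalizing constant,
\[
\frac{\mathrm dP}{\mathrm d\nu_+}(y)=q(y)\int e^{2y\cdot y'}q(y')\dd\nu_-(y'),\qquad
\frac{\mathrm dQ}{\mathrm d\nu_-}(y)=q(y)\int e^{2y\cdot y'}q(y')\dd\nu_+(y').
\]
The second expression is $1+O(n^{-2})$ on $\BB_R$. By moment matching, the first differs from it by $O((2R^2)^n/n!)$. So the normalized densities are both $1+O(n^{-2})$, and
\[
W_1(P,Q)\ge2(1-\eta)RE_{n'}-O(n^{-2})=\bigl(2(1-\eta)\kappa_mR+o(1)\bigr)/n .
\]

\textbf{Unbounded outputs, upper bound.} Replacing $r$ by $2r$ does not affect the asymptotics, so we may take $P,Q$ compactly supported with $S(P,Q)\le r$. Put $\Lambda'=2\sqrt{(1-\eta)\lambda}$ and $\Lambda=\Lambda'/(1+\eta)^2$. Given a bounded $1$-Lipschitz $h$, choose $g\in\HH_\Lambda$ with $\|h-g\|_\infty\le(\kappa_m+\eta)/\Lambda$. Then $\|g-h_\Lambda\|_\infty\le9m/\Lambda$, so $g$ is $10m$-Lipschitz by (F1).

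Let $\alpha,\beta,u$ be as in the proof of Lemma~\ref{lem:upper}(ii), applied to $g/(10m)$, and put $\sigma=\beta-\alpha$. Fix a finite set of unit vectors such that every $\xi$ satisfies $-v\cdot\xi\ge|\xi|/(1+\eta)$ for some $v$ in the set. Use \eqref{eq:L2}, \eqref{eq:shift} and \eqref{eq:growth} at $v=0$ and at these vectors. We obtain
\[
\int|\hat u|^2\le C,\qquad\int|\hat u|^2e^{2|\xi|/(1+\eta)}\le Ce^{2\Lambda}.
\]
At low frequencies, \eqref{eq:fourier} and \eqref{eq:kernel} give
\[
\int_{|\xi|\le\Lambda'}|\hat u||\hat\sigma|\le Ce^{\Lambda'^2/8}\|\sigma\|_\Gamma\le Ce^{-\eta\lambda/2}.
\]
For $s\ge1$ we have $\Gamma_{s^2}\le\Gamma$ on $\R^m$. Since $\alpha$ and $\beta$ are positive and have norm one, \eqref{eq:fourier} with $\theta=s^2$ gives $\int_{\BB_s}(|\hat\alpha|^2+|\hat\beta|^2)\le Cs^m$. Summing over shells of width one,
\[
\int_{|\xi|>\Lambda'}|\hat u||\hat\sigma|
\le Ce^{\Lambda}\Bigl(\int_{|\xi|>\Lambda'}|\hat\sigma|^2e^{-2|\xi|/(1+\eta)}\Bigr)^{1/2}
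\le C\Lambda^{m/2}e^{-\eta\Lambda}.
\]
By \eqref{eq:comm}, $\int g\dd(P-Q)\le o(1/\Lambda)$. Hence $W_1(P,Q)\le(2\kappa_m+2\eta+o(1))/\Lambda$, as required.

\textbf{Unbounded outputs, lower bound.} In $L^\infty$, the space $\HH_1$ is the annihilator of the real Schwartz functions whose Fourier transforms vanish near $\BB_1$. By the Hahn--Banach theorem, there are such a function $\sigma$ with $\|\sigma\|_1=2$ and a bounded $1$-Lipschitz $h$ with $\int h\sigma\ge2(1-\eta)\kappa_m$. The positive and negative parts of $\sigma$ are probability densities.

Put $\Lambda=2\sqrt{(1+\eta)\lambda}$. Restrict both densities to a ball so large that each loses mass at most $r$. Let $\alpha,\beta$ be the images of these restrictions under $y\mapsto y/\Lambda$. Then $|\hat\alpha-\hat\beta|$ is at most $2r$ on $\BB_\Lambda$ and at most $2$ everywhere. By \eqref{eq:fourier},
\[
\|\alpha-\beta\|_\Gamma^2\le4r^2+e^{-(1+o(1))\Lambda^2/4}=o(r).
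\]
By dominated convergence, $\langle\alpha,\beta\rangle\to1$. The laws $P,Q$ of Lemma~\ref{lem:lower}(i) thus satisfy $S(P,Q)\le r$ for small $r$. Moreover, $(\Gamma*\alpha)(y/\Lambda)$ and $(\Gamma*\beta)(y/\Lambda)$ are bounded by $1$ and tend to $1$ pointwise. Hence $\int h(\Lambda y)\dd(P-Q)\to\int h\sigma$. Since $h(\Lambda\,\cdot)/\Lambda$ is $1$-Lipschitz, $W_1(P,Q)\ge(2(1-\eta)\kappa_m-o(1))/\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
\textbf{Part (i).} Let $w^*$ minimize $\phi$, and let $\psi^\circ$ be any feasible adversary, so that $F(w^*,\psi^\circ)\le\phi^*$. By Theorem~\ref{thm:main} and \eqref{eq:shape},
\[
W_1(\widehat P_{\psi_k},\widehat P_{\rm nom})\le C_0\Omega(\rho)\bigl(1+s(\psi_k)/\rho\bigr),\qquad
W_1(\widehat P_{\psi^\circ},\widehat P_{\rm nom})\le C_0\Omega(\rho).
\]
The triangle inequality, (A1) and the second bound in \eqref{eq:inner} give
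\[
\frac1K\sum_{k=1}^KF(w^*,\psi_k)-\phi^*\le\mathcal R:=C_0L_f\Omega(\rho)\Bigl(3+\frac{C_\star}{\rho\sqrt K}\Bigr).
\]
We finish with the projected subgradient argument, as in \citet{zhang}. Convexity and the first bound in \eqref{eq:inner} give
\[
\phi(w^{(t)})-\phi^*\le\hat g^{(t)}\cdot(w^{(t)}-w^*)+B\mu^{(1)}/\sqrt K+\mathcal R .
\]
Since projection is nonexpansive,
\[
\hat g^{(t)}\cdot(w^{(t)}-w^*)\le\frac{\|w^{(t)}-w^*\|^2-\|w^{(t+1)}-w^*\|^2}{2\eta_w}+\frac{\eta_wG_w^2}2 .
\]
The average of the right side over $t$ is at most $D_{\mathcal W}G_w/\sqrt T$. Convexity of $\phi$ completes the proof of (i).

\textbf{Part (ii): the instance.} Take the pair $P,Q\in\PP_{R/2}$ of Theorem~\ref{thm:main} at radius $\rho$. Let $\bar y$ be the mean of $P$, and choose $y_0$ with $|y_0|=R$ and $y_0\cdot\bar y\le0$. Bounding $\OT(P,P)$ with the product coupling gives $S(P,\delta_{y_0})\ge|\bar y-y_0|^2\ge R^2>\rho$. By continuity, some mixture $Q'$ of $Q$ and $\delta_{y_0}$ has
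\[
\rho<s_1:=S(P,Q')<5\rho/4 .
\]
The supports of $P$ and $Q'$ are at distance at least $\Omega(\rho)/106$, because $y_0$ is at distance at least $R/2$ from $\BB_{R/2}$. For all large $M$, we can round the weights of $P$ and $Q'$ to multiples of $1/M$ while keeping both properties. We retain the same notation after rounding.

Let $\Psi=\{0,1\}$, $\widehat P_{\rm nom}=\widehat P_0=P$ and $\widehat P_1=Q'$. Put $h=L_f\operatorname{dist}(\cdot,\operatorname{supp}P)$ and $\Delta=\int h\dd Q'$, so that $\Delta\ge L_f\Omega(\rho)/106$. Define
\[
\mathcal W=[0,\tfrac12],\qquad f(w,y)=(1-w)h(y)+w\Delta/2 .
\]
Then $F(w,0)=w\Delta/2$ and $F(w,1)=\Delta-w\Delta/2$. Only $\psi=0$ is feasible, so $\phi(w)=w\Delta/2$ and $\phi^*=0$. The dual function is minimized at $\mu^*(w)=(1-w)\Delta/s_1$. Hence (A1)--(A4) hold with $G_w=\Delta/2$.

\textbf{Part (ii): the iterates.} The oracle can return $\psi_k=0$ only if $\mu_k\ge\mu^*(w^{(t)})\ge\Delta/(2s_1)$. Only then does the multiplier decrease, and it decreases by at most $\eta_\mu\rho$. So, for large $K$, the projection of the multiplier is never active. If $\theta$ is the fraction of inner steps with $\psi_k=1$, then
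\[
0\le\mu_{K+1}=\mu^{(1)}+K\eta_\mu(\theta s_1-\rho).
\]
Thus $\theta\ge(\rho-B/\sqrt K)/s_1\ge3/4$ for large $K$, uniformly in $t$. Consequently $\hat g^{(t)}=\Delta/2-\theta\Delta\le-\Delta/4$. Since $\eta_w=1/(\Delta\sqrt T)$, we obtain
\[
w^{(t+1)}\ge\min\bigl\{\tfrac12,\ w^{(t)}+1/(4\sqrt T)\bigr\}.
\]
Therefore $\bar w\to1/2$, and $\phi(\bar w)-\phi^*\to\Delta/4\ge L_f\Omega(\rho)/424$.
\end{proof}

\end{document}
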